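\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{qu}{Question}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\J}{\mathcal J}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}

\title{On the minimal order of phase-type distributions\\
with three prescribed moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n\ge3$ we determine the {\bf exact set of the first three moments}
of the phase-type distributions of order $n$ without an atom at zero, with no
restriction on the transition graph. The acyclic case was solved by Bobbio,
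Horv\'ath and Telek in 2005. We prove that their lower bound on the third
moment remains true when cycles are allowed. Their upper bound, which applies
when the squared coefficient of variation is at most $1/(n-1)$, must be replaced
by a larger one, attained only by {\bf feedback Erlang} laws. Hence one feedback
arc always suffices for a minimal order fit. It saves at most one phase, and we
say exactly when it does.

We also find the minimal phase-type order for {\bf two-point data} consisting of
two moments and the density at zero. Both results yield admissible
approximations of ruin probabilities in the Cram\'er-Lundberg model.
\end{abstract}

\noindent{\bf keywords:} phase-type distribution; method of moments; minimal
order; feedback Erlang distribution; Newton inequalities; two-point Pad\'e
approximation; ruin probability

\section{Introduction}

\head{Motivation:} A rational function fitted to the moments of a probability
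law need not be the Laplace transform of a nonnegative function. The usual
remedy in queueing and risk theory is to fit a {\bf phase-type} law, the law of
the absorption time of a finite Markov chain. The number of transient states,
called the {\bf order}, governs the cost of all later computations, so one wants
it as small as possible. The same problem arises in reverse in statistical
kinetics, where measured moments are used to bound the number of hidden states
from below \cite{BS}.

For two moments the answer is due to Aldous and Shepp \cite{AS}: with $n\ge2$
phases, the only constraint is $m_2\ge\frac{n+1}{n}m_1^2$.

\begin{qu}\label{q:1}
Which triples $(m_1,m_2,m_3)$ are the moments of a phase-type law of order $n$?
\end{qu}

\head{Acyclic representations.} Johnson and Taaffe \cite{JT} fitted three
moments by mixtures of Erlang laws of common order. Telek and Heindl \cite{TH}
settled order two, where every law has an acyclic representation. Osogami and
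Harchol-Balter \cite{OH} gave acyclic fits of nearly minimal order. Bobbio,
Horv\'ath and Telek \cite{BHT} then found the exact acyclic region for every $n$.

Avram, Horv\'ath and Pistorius \cite{AHP}, in their study of admissible
approximations of ruin probabilities, single out three moments fitting as the
case in which minimal orders are known. The minimality in \cite{BHT}, however,
is among acyclic representations, and this restriction matters.

\begin{ex}\label{ex:1}
Run through three exponential phases of rate $4$, and then start again with
probability $1/4$. The Laplace transform and the moments are
\[
f^*(s)=\frac{48}{s^3+12s^2+48s+48},\qquad
(m_1,m_2,m_3)=\Big(1,\frac32,\frac{25}{8}\Big).
\]
By \cite{BHT}, an acyclic law of order three with the same $m_1,m_2$ has
$m_3\le28/9<25/8$.
\end{ex}

\head{Representations with cycles.} For general order, only necessary conditions
seem to be known; see for instance \cite{HHHT}. The closest result is the
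inequality $m_1m_3\ge\frac{n+2}{n+1}m_2^2$. It was proved for acyclic laws in
\cite{OH}, and recently for all laws of order $n$ by Weng, Yu and Zhu \cite{WYZ}
and by Gottlieb et al.\ \cite{G}. Without an atom at zero, equality holds only
for the Erlang law \cite{WYZ}, so this bound touches the region at a single
normalized point. Moment bounds at order three were explored in \cite{HRT},
partly through numerically checked conjectures, and we claim no novelty for
Example~\ref{ex:1}. Fitting by numerical optimization is studied in \cite{SRT}.

\head{Two-point approximations.} The paper \cite{AHP} also asks for admissible
approximations which fit the Laplace transform at infinity. Its two-point
Pad\'e-Ramsay approximation uses two moments and
$f(0)=\lim_{s\to\infty}sf^*(s)$, and its admissibility is left open.

\begin{qu}\label{q:2}
Which triples $(f(0),m_1,m_2)$ belong to a phase-type density $f$ of order $n$?
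\end{qu}

\head{Contents and contributions.} We answer both questions for all $n\ge3$.

Section~\ref{s:back} recalls the loop erasure of a Markov chain, which writes a
phase-type law as a mixture of simpler laws. Section~\ref{s:comp} studies their
moments. Section~\ref{s:peel} contains the main tool, Theorem~\ref{t:peel}: as
far as three moments and $f(0)$ can tell, one exponential phase can be removed
from any law of order $n$, leaving a limit of mixtures of Erlang laws of order
$n-1$. Section~\ref{s:up} proves the sharp upper bound
\[
m_3\le6(m_2-1)+\frac{n-2}{n-1}(2-m_2)^2
\qquad\text{when } m_1=1,\quad m_2\le\frac n{n-1},
\]
and finds all cases of equality (Theorem~\ref{t:up}).

The {\bf main result, Theorem~\ref{t:main}} in Section~\ref{s:main}, answers
Question~\ref{q:1} and constructs the fits. Corollary~\ref{c:ac} compares the
minimal order with the acyclic one. Theorem~\ref{t:two} in Section~\ref{s:two}
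answers Question~\ref{q:2}, and Corollary~\ref{c:ruin} applies both answers to
ruin probabilities. Section~\ref{s:num} gives numerical illustrations.

\section{Phase-type background}\label{s:back}

Throughout, $n\ge3$ and
\[
\kappa=\frac{n+1}{n},\qquad \chi=\frac{n}{n-1},\qquad x_*=\frac{n+4}{n+1},\qquad
\theta=\frac{2(n-2)}{3(n-1)}.
\]
Note that $\kappa<\chi<x_*<2$.

Let $V=\{1,\dots,n\}$. Let $\alpha$ be a probability vector on $V$, let $A$ be a
nonsingular subgenerator, and put $\mathbf t=-A\mathbf1$. The class $\PH_n$
consists of the densities $f(t)=\alpha e^{tA}\mathbf t$, with transforms
$f^*(s)=\alpha(sI-A)^{-1}\mathbf t$. Clearly $\PH_n\subset\PH_{n+1}$. There is no
atom at zero; a prescribed atom is handled by conditioning on positivity. We use
the scale-free quantities
\[
x=m_2/m_1^2,\qquad y=m_3/m_1^3,\qquad z=m_1f(0).
\]
We write $G_k$ for an Erlang variable with $k$ phases of rate $1$, $E$ for a unit
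exponential and $B_p$ for a Bernoulli variable of mean $p$. Variables in the
same formula are independent.

We use the two results quoted above. Every phase-type law of order $k\ge1$
satisfies
\begin{equation}\label{e:known}
m_2\ge\frac{k+1}{k}\,m_1^2\quad\text{\cite{AS}},\qquad\qquad
m_1m_3\ge\frac{k+2}{k+1}\,m_2^2\quad\text{\cite{WYZ,G}},
\end{equation}
and the first inequality is an equality only for Erlang laws of order $k$.

\head{The Johnson-Taaffe sectors.} For any function $F$ analytic at $0$, call
$m_j=(-1)^jF^{(j)}(0)$ its moments. Write $F\in\J_k$ if
\[
m_0,m_1,m_2,m_3\ge0,\qquad m_0m_2\ge\frac{k+1}{k}m_1^2,\qquad
m_1m_3\ge\frac{k+2}{k+1}m_2^2 .
\]
These conditions define a closed convex cone in $\mathbb R^4$. It increases with
$k$ and contains the moments of the nonnegative constant functions. Dividing
$m_j$ by $k(k+1)\cdots(k+j-1)$ turns the conditions into the Hankel conditions of
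the Stieltjes moment problem. So the cone is the closure of the set of moment
vectors of finite positive mixtures of Erlang laws of order $k$ \cite{JT}.

For constants $b,b'\ge0$, the sum $bG_j+b'G'_k$ has the law of
$G_{j+k}(b\Theta+b'(1-\Theta))$, with $\Theta$ an independent beta variable.
Mixing and taking limits gives
\begin{equation}\label{e:prod}
F\in\J_j,\quad F'\in\J_k\quad\Longrightarrow\quad FF'\in\J_{j+k}.
\end{equation}

\head{Loop erasure.} For $S\subset V$, let $A_S$ be the principal submatrix of
$A$ on $S$, and put
\[
U_S=(-A_S)^{-1},\qquad
D_S(s)=\det(I+sU_S)=\frac{\det(sI-A_S)}{\det(-A_S)},\qquad
D_\emptyset=1,\qquad U=U_V .
\]
The entry $(U_S)_{ij}$ is the mean time spent in $j$ before leaving $S$, starting
from $i$. The principal minors of $-A_S$, and hence those of $U_S$, are positive.
So $D_S$ has positive coefficients.

The next lemma and the factorization following it are standard in the theory of
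loop-erased random walks; see \cite[Ch.~9]{LL}. The set $W$ consists of the
states missed by the loop-erased path.

\begin{lem}\label{l:le}
There is a probability vector $(\pi_W)_{W\subsetneq V}$ such that
\[
f^*(s)=\sum_W\pi_WF_W(s),\qquad F_W=D_W/D_V .
\]
\end{lem}

\begin{pf}
Let $M=sI-A$, $s\ge0$. Block inversion gives
\[
(M^{-1})_{ii}=\frac{\det M_{V\setminus i}}{\det M},\qquad
(M^{-1})_{ij}=(M^{-1})_{ii}\sum_{l\ne i}A_{il}
\big((M_{V\setminus i})^{-1}\big)_{lj}\quad(j\ne i).
\]
By induction, $(M^{-1})_{ij}$ is the sum of
$A_{i_1i_2}\cdots A_{i_{k-1}i_k}\det M_{V\setminus\{i_1,\dots,i_k\}}/\det M$ over
the self-avoiding paths $i=i_1,\dots,i_k=j$. Multiplying by $\alpha_i\mathbf t_j$
and summing gives the formula with constants $\pi_W\ge0$. Setting $s=0$ shows
that they sum to $1$.
\end{pf}

Let $i\in S$ and $S'=S\setminus i$. Schur's determinant formula gives a
{\bf factor} of Pollaczek-Khinchine type:
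\begin{equation}\label{e:fac}
Z(s):=\frac{D_{S'}(s)}{D_S(s)}=\frac1{1+\varphi(s)},\qquad
\varphi(s)=cs+\int_0^\infty(1-e^{-st})\nu(t)\,dt .
\end{equation}
Here $c=(U_S)_{ii}$ and $\nu(t)=c\,A_{iS'}e^{tA_{S'}}A_{S'i}$, where $A_{iS'}$
and $A_{S'i}$ are the nonnegative vectors of rates from and to $i$. If $S'$ is
empty, $\nu=0$. Thus $Z$ is the transform of a subordinator stopped at an
independent unit exponential time. We expand
\begin{equation}\label{e:nu}
\varphi(s)=\mu s-\nu_2s^2+\nu_3s^3+O(s^4),\qquad \mu=c+\nu_1,
\end{equation}
where
\begin{equation}\label{e:nuj}
\nu_j=\int_0^\infty\frac{t^j}{j!}\,\nu(t)\,dt=c\,A_{iS'}U_{S'}^{\,j+1}A_{S'i}.
\end{equation}

Removing the states of $V\setminus W$ one at a time writes $F_W$ as a product of
$k=n-|W|$ factors. So $F_W$ is the transform of a probability law. The number
$f_W(0):=\lim_{s\to\infty}sF_W(s)$ equals $1/c$ if $k=1$, and $0$ if $k\ge2$.
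Also $f(0)=\sum_W\pi_Wf_W(0)$.

\section{The moments of the components}\label{s:comp}

\begin{lem}\label{l:short}
Let $W\ne\emptyset$ and $k=n-|W|$. Then $F_W$ is the transform of a mixture of
laws, each of which has $m_1>0$ and satisfies
\[
m_2\ge\frac{k+1}{k}m_1^2\ge\chi m_1^2,\qquad m_1m_3\ge\kappa m_2^2 .
\]
If one of these laws has $m_2=\chi m_1^2$ or $m_1m_3=\kappa m_2^2$, it is Erlang
of order $n-1$.
\end{lem}

\begin{pf}
In a factor \eqref{e:fac}, a nonzero $\nu$ is a multiple of the density of the
time spent in $S'$ by an excursion from $i$, conditioned to return to $i$ before
leaving $S$. Conditioning is a Doob transform and adds no states. So this density
is phase-type of order at most $n-1$, and \eqref{e:known} gives
$6\nu_1\nu_3\ge4\kappa\nu_2^2$. Hence
\begin{equation}\label{e:cone}
6\mu\nu_3\ge4\kappa\nu_2^2 .
\end{equation}

Let $\Theta$ be uniform on the simplex of probability vectors in $\mathbb R^k$.
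The coordinates of $G_k\Theta$ are independent unit exponentials, so
\[
F_W=\prod_{j=1}^k\frac1{1+\varphi_j}
=\mathbb E\Big(1+\sum_j\Theta_j\varphi_j\Big)^{-k}.
\]
Each $\varphi=\sum_j\Theta_j\varphi_j$ is again the exponent of a subordinator
with positive drift. Its coefficients \eqref{e:nu} satisfy \eqref{e:cone}, which
is a convex condition on nonnegative triples. The moments of $(1+\varphi)^{-k}$
are
\begin{gather*}
m_1=k\mu,\qquad m_2=k\big((k+1)\mu^2+2\nu_2\big),\\
m_3=k\big((k+1)(k+2)\mu^3+6(k+1)\mu\nu_2+6\nu_3\big).
\end{gather*}
Thus $m_2=\frac{k+1}{k}m_1^2+2k\nu_2$, and
\[
\frac{m_1m_3-\kappa m_2^2}{k^2}
=\frac{(k+1)(n-1-k)}{n}\mu^4+(k+1)(6-4\kappa)\mu^2\nu_2
+(6\mu\nu_3-4\kappa\nu_2^2).
\]
Since $k\le n-1$ and $6-4\kappa>0$, the inequalities follow. Either equality
forces $k=n-1$ and $\nu_2=0$, and then $\varphi(s)=\mu s$.
\end{pf}

For the remaining component $F_\emptyset=1/D_V$, put $\sigma_j=\tr U^j$. We have
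$\log F_\emptyset(s)=\sum_{j\ge1}\sigma_j(-s)^j/j$, so its first three cumulants
are $\sigma_1,\sigma_2,2\sigma_3$.

\begin{lem}\label{l:full}
We have $\sigma_1^2\le n\sigma_2$ and $\sigma_2^2\le\sigma_1\sigma_3$.
\end{lem}

\begin{pf}
Since $U\ge0$ entrywise, $\sigma_2\ge\sum_iU_{ii}^2\ge\sigma_1^2/n$. Starting from
$j$, the chain visits $i$ with probability $U_{ji}/U_{ii}$. Hence
$U_{jl}\ge U_{ji}U_{il}/U_{ii}$, and
\[
(U^3)_{ii}=\sum_{j,l}U_{ij}U_{jl}U_{li}\ge\big((U^2)_{ii}\big)^2/U_{ii}.
\]
Sum over $i$ and apply the Cauchy-Schwarz inequality.
\end{pf}

\section{Removing one exponential phase}\label{s:peel}

From an acyclic law one can factor out the fastest exponential phase. With cycles
the spectrum may be complex, and there may be no such factor. As a substitute for
the smallest eigenvalue of $U_S$ we use, for $|S|=k\ge1$,
\[
a_S=\frac{\tau_S}{k}-\sqrt{\frac{k-1}{k}\,v_S},\qquad
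\tau_S=\tr U_S,\qquad v_S=\tr U_S^2-\frac{\tau_S^2}{k}\ge0 .
\]
This is the Laguerre-Samuelson bound: any $k$ real numbers with sum $\tau_S$ and
sum of squares $\tr U_S^2$ are at least $a_S$; see \cite{WS}. The point is that
$a_S$ is monotone in $S$, and that its increments control the loops.

\begin{lem}\label{l:mono}
Consider a factor \eqref{e:fac} with $S'\neq\emptyset$. If $a\le a_S$, then
\[
a\le\mu,\qquad a\le a_{S'},\qquad \nu_2\le(\mu-a)(a_{S'}-a).
\]
Consequently $a_V\le a_S$ and $U_S\ge a_SI$ entrywise, for every nonempty
$S\subset V$.
\end{lem}

\begin{pf}
Let $m=|S'|$, $\xi=\mu-a$ and $\zeta=\tau_{S'}/m-a$. Expanding the logarithm of
$D_S=(1+\varphi)D_{S'}$ gives $\tau_S=\tau_{S'}+\mu$ and
$\tr U_S^2=\tr U_{S'}^2+\mu^2+2\nu_2$. Therefore
\[
v_S=v_{S'}+2\nu_2+\frac{m}{m+1}(\xi-\zeta)^2 .
\]
The hypothesis says that $m\zeta+\xi\ge\sqrt{m(m+1)v_S}$. The right side is at
least $m|\xi-\zeta|$, so $\xi\ge0$. Now square the hypothesis and use
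\[
(m\zeta+\xi)^2-m^2(\xi-\zeta)^2=(m+1)\,\xi\,\big(2m\zeta-(m-1)\xi\big).
\]
We obtain
\[
2\xi\zeta\ \ge\ \frac{m-1}{m}\xi^2+v_{S'}+2\nu_2
\ \ge\ 2\xi\sqrt{\frac{m-1}{m}v_{S'}}+2\nu_2 .
\]
This is $\xi(a_{S'}-a)\ge\nu_2$. If $\xi>0$, it gives $a_{S'}\ge a$. If $\xi=0$,
then $v_{S'}=0$ and $a_{S'}-a=\zeta\ge0$.

Taking $a=a_S$ shows that $a_S$ can only increase when a state is removed.
Finally, $(U_S)_{jj}\ge1/|A_{jj}|=a_{\{j\}}\ge a_S$ for $j\in S$.
\end{pf}

\begin{lem}\label{l:fac}
If $0\le a\le a_S$, the factor \eqref{e:fac} satisfies
$(1+as)Z(s)-a/c\in\J_1$.
\end{lem}

\begin{pf}
With $\xi=\mu-a$, the reduced moments $r_j=m_j/j!$ of this function are
\[
r_0=1-a/c,\qquad r_1=\xi,\qquad r_2=\mu\xi+\nu_2,\qquad
r_3=\mu^2\xi+(2\mu-a)\nu_2+\nu_3 .
\]
They are nonnegative, since $\mu\ge c\ge a_S\ge a$. We must show that
$r_0r_2\ge r_1^2$ and $r_1r_3\ge r_2^2$. Using $\mu=c+\nu_1$, one finds
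\[
c\,(r_0r_2-r_1^2)=\xi(\nu_2-a\nu_1)-\nu_1\nu_2,\qquad
r_1r_3-r_2^2=\xi(\nu_3-a\nu_2)-\nu_2^2 .
\]
Both vanish if $S'$ is empty. Otherwise, \eqref{e:nuj} and $U_{S'}\ge a_{S'}I$
give $\nu_{j+1}\ge a_{S'}\nu_j$. The two expressions are then at least
$\nu_j\,[\xi(a_{S'}-a)-\nu_2]$, with $j=1$ and $j=2$ respectively. The bracket is
nonnegative by Lemma~\ref{l:mono}.
\end{pf}

\begin{thm}\label{t:peel}
{\bf Removal of one phase.} Let $f\in\PH_n$, $n\ge3$, and let $a=\max(a_V,0)$ for
some representation of order $n$. Then
\begin{equation}\label{e:peel}
\boxed{(1+as)f^*(s)-af(0)\in\J_{n-1}.}
\end{equation}
If $a=0$, the moments of $f$ also satisfy
\begin{equation}\label{e:strict}
m_1m_3=\kappa m_2^2\quad\Longrightarrow\quad m_2=\chi m_1^2
\quad\Longrightarrow\quad f(0)=0 .
\end{equation}
\end{thm}

\begin{pf}
The number $a$ does not depend on $W$, and $\J_{n-1}$ is convex. So it suffices to
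prove \eqref{e:peel} for each $F_W$.

\emph{Case $a_V>0$.} Let $W\ne\emptyset$ and $F_W=Z_1\cdots Z_k$, with $k\le n-1$.
Lemma~\ref{l:fac} applies to every factor, both with $a=a_V$ and with $0$ in place
of $a$. For $k=1$ it is the claim. For $k\ge2$ we have $f_W(0)=0$, and the
functions $(1+as)Z_1,Z_2,\dots,Z_k$ lie in $\J_1$. By \eqref{e:prod} their product
lies in $\J_k\subset\J_{n-1}$.

Now let $W=\emptyset$. The symmetric matrix with entries $\sqrt{U_{ij}U_{ji}}$ has
real eigenvalues $\lambda_1,\dots,\lambda_n$. They satisfy
$\sum\lambda_i=\sigma_1$ and $\sum\lambda_i^2=\sigma_2$, so $\lambda_i\ge a$ for
all $i$. By the arithmetic-geometric mean inequality,
\[
\sum_i\lambda_i^3=\sum_{i,j,l}\sqrt{(U_{ij}U_{jl}U_{li})(U_{il}U_{lj}U_{ji})}
\le\sigma_3 .
\]
Put $b=\sigma_1/n+\sqrt{v_V/(n(n-1))}$. The $n$ numbers $a,b,\dots,b$ also have
sum $\sigma_1$ and sum of squares $\sigma_2$. They are roots of the monic cubic
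$(\lambda-a)(\lambda-b)^2$. Summing this cubic over both lists and subtracting,
\[
\sum_i\lambda_i^3-a^3-(n-1)b^3=\sum_i(\lambda_i-a)(\lambda_i-b)^2\ge0 .
\]
The cumulants of $(1+as)F_\emptyset$ are therefore
\[
\sigma_1-a=(n-1)b,\qquad \sigma_2-a^2=(n-1)b^2,\qquad
2(\sigma_3-a^3)\ge2(n-1)b^3 .
\]
This function has the same $m_0,m_1,m_2$ as $bG_{n-1}$, and its $m_3$ is at least
as large. So it lies in $\J_{n-1}$.

\emph{Case $a_V\le0$.} Here $a=0$, and Lemma~\ref{l:short} covers
$W\ne\emptyset$. The condition $a_V\le0$ means that
$\gamma:=\sigma_1^2/\sigma_2\le n-1$. By Lemma~\ref{l:full}, the moments of
$F_\emptyset$ satisfy
\[
\frac{m_2}{m_1^2}=\frac{\gamma+1}{\gamma}\ge\chi,\qquad
\frac{m_1m_3}{m_2^2}\ge\frac{\gamma+2}{\gamma+1}\ge\kappa .
\]
This proves \eqref{e:peel}.

To prove \eqref{e:strict}, view $f$ as a mixture of the law of $F_\emptyset$ and
the laws of Lemma~\ref{l:short}. Each of them has $m_3\ge\kappa m_2^2/m_1$, with
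equality only if $m_2=\chi m_1^2$. Suppose that the mixture has
$m_1m_3=\kappa m_2^2$. By Cauchy-Schwarz, almost all components then have equality
and share the same ratio $m_2/m_1=\chi m_1$. So they share $m_1$ and $m_2$, and
the mixture has $m_2=\chi m_1^2$.

Finally, if the mixture has $m_2=\chi m_1^2$, then so does almost every component.
Those with $k=1$ have $m_2\ge2m_1^2>\chi m_1^2$. They carry no weight, and
$f(0)=0$.
\end{pf}

\section{Feedback Erlang laws maximize the third moment}\label{s:up}

The {\bf feedback Erlang} law \cite{MC} runs through $n$ phases of mean $b$ and
restarts with probability $q\in[0,1)$. Its transform is given by
\begin{equation}\label{e:FE}
\frac1{f^*(s)}=\frac{(1+bs)^n-q}{1-q}.
\end{equation}

Write $D_V(s)=\sum_jd_js^j$. The inequality in the next lemma is one of the Newton
inequalities for inverse M-matrices, due to Holtz \cite{H}. We follow her argument
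in order to extract the case of equality.

\begin{lem}\label{l:newton}
We have $d_1d_3\le\theta d_2^2$. If equality holds, then $D_V$ equals the right
side of \eqref{e:FE} for some $b>0$ and $q\in[0,1)$.
\end{lem}

\begin{pf}
Let $\Delta_I$ be the principal minor of $U$ on $I$, so that
$d_j=\sum_{|I|=j}\Delta_I$. For $l=0,1$, let $Q_l$ be the sum of
$\Delta_I\Delta_J$ over unordered pairs of two-element sets with $|I\cap J|=l$.
By \cite[Thm.~1]{H} with $m=2$, $k=0$, which rests on \cite{JJP}, every inverse
M-matrix satisfies
\[
\sum_{|I|=3}\ \sum_{i\notin I}\Delta_I\Delta_i\le\tfrac43\,Q_0 .
\]
(For $n=3$ both sides are empty sums.) Next, $U_{V\setminus i}$ is the Schur
complement of $U_{ii}$ in $U$, and its principal minors are
$\Delta_{I\cup i}/\Delta_i$. So for distinct $i,j,l$,
\begin{equation}\label{e:kot}
\Delta_{ij}\Delta_{il}-\Delta_i\Delta_{ijl}
=\Delta_i^2\,(U_{V\setminus i})_{jl}\,(U_{V\setminus i})_{lj}\ge0 .
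\end{equation}
Adding these inequalities and then using Cauchy-Schwarz twice,
\begin{align*}
d_1d_3\le Q_1+\tfrac43Q_0
&=\frac23d_2^2-\frac13\sum_{i<j}\Delta_{ij}^2
-\frac16\sum_i\Big(\sum_{j\ne i}\Delta_{ij}\Big)^2\\
&\le\frac23d_2^2\Big(1-\frac1{n(n-1)}-\frac1n\Big)=\theta d_2^2 .
\end{align*}

If equality holds, all the expressions \eqref{e:kot} vanish. So every cycle of the
transition graph on $V$ visits every state. Adding an arc to a cycle through all
states creates a shorter cycle. The graph is therefore acyclic or a single cycle
of length $n$. In both cases, with $h_i=1/|A_{ii}|$,
\[
D_V(s)=\frac{\prod_i(1+h_is)-q}{1-q}\qquad\text{for some }q\in[0,1).
\]
Now $d_1d_3=\theta d_2^2$ is equality in the classical Newton inequality for the
positive numbers $h_i$. Hence they are all equal.
\end{pf}

The transform $f^*$ has a numerator as well, and $1/f^*$ need not satisfy Newton's
inequality. We show that it does when the variance is small.

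\begin{thm}\label{t:up}
Let $f\in\PH_n$, $n\ge3$, and suppose that $x\le n/(n-1)$. Then
\begin{equation}\label{e:up}
\boxed{y\le u_n(x):=6(x-1)+\frac{n-2}{n-1}(2-x)^2 .}
\end{equation}
Equality holds if and only if $f$ is the feedback Erlang density \eqref{e:FE},
with $q=(nx-n-1)/(n-1)$.
\end{thm}

\begin{pf}
Scale so that $m_1=1$. Then
\begin{equation}\label{e:beta}
\frac1{f^*(s)}=1+s+\beta_2s^2+\beta_3s^3+O(s^4),\qquad
\beta_2=1-\frac x2,\quad \beta_3=1-x+\frac y6 .
\end{equation}
The hypothesis reads $\beta_2\ge3\theta/4$, and \eqref{e:up} reads
$\beta_3\le\theta\beta_2^2$. Expanding \eqref{e:FE} shows that feedback Erlang
laws give equality, with the stated $q$.

Consider the linear functional $\Lambda=m_2/\chi-2m_1+m_0$. By hypothesis,
$\Lambda(f^*)\le0$. Each law of Lemma~\ref{l:short} has
$\Lambda\ge(m_1-1)^2\ge0$, and $\Lambda=0$ only if it is Erlang of order $n-1$ with
mean $1$. So if $\pi_\emptyset=0$, then $f$ is that Erlang density, and
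$\beta_3/\beta_2^2=\frac{2(n-3)}{3(n-2)}<\theta$.

Suppose now that $\pi_\emptyset>0$. Then $\Lambda(F_\emptyset)\le0$. By
Lemma~\ref{l:full}, $F_\emptyset$ has $m_1=\sigma_1$ and $m_2\ge\kappa\sigma_1^2$.
Thus $(\sigma_1-1)^2\le\sigma_1^2/n^2$, which gives $\sigma_1\le\chi$. It follows
that
\[
0<\delta:=\frac{d_2}{d_1}=\frac{\sigma_1^2-\sigma_2}{2\sigma_1}
\le\frac{n-1}{2n}\,\sigma_1\le\frac12 .
\]
The polynomial $P=\sum_W\pi_WD_W=1+p_1s+p_2s^2+\cdots$ has nonnegative
coefficients, and $D_V=P/f^*$. Hence
\[
d_1=1+p_1,\qquad d_2=\beta_2+p_1+p_2,\qquad d_3=\beta_3+p_1\beta_2+p_2+p_3 .
\]
Lemma~\ref{l:newton} says that $d_3\le\theta(2\delta d_2-\delta^2d_1)$.
Substituting and rearranging,
\begin{equation}\label{e:sos}
\theta\beta_2^2-\beta_3\ \ge\ \theta(\beta_2-\delta)^2
+p_1\big[\beta_2-\theta(2\delta-\delta^2)\big]+p_2(1-2\theta\delta)+p_3 .
\end{equation}
Since $\delta\le1/2$, we have $2\delta-\delta^2\le3/4$ and $2\theta\delta<1$. All
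four terms on the right are nonnegative, which proves \eqref{e:up}.

Suppose that $\beta_3=\theta\beta_2^2$. Then equality holds in
Lemma~\ref{l:newton}, and $\delta=\beta_2$. The bracket in \eqref{e:sos} can vanish
only if $\beta_2=3\theta/4$ and $\delta=1/2$. This is impossible, because
$3\theta/4<1/2$. So $p_1=0$, which forces $\pi_\emptyset=1$. Then $1/f^*=D_V$ has
the form \eqref{e:FE}.
\end{pf}

\section{Minimal order three moments approximations}\label{s:main}

For $\kappa\le x<x_*$, define
\[
\ell_n(x)=3x-2\kappa(2-x)\Big(2-\sqrt{4-3x/\kappa}\,\Big).
\]

\begin{thm}\label{t:main}
{\bf The three moments region.} Let $n\ge3$ and $m_1>0$. The triple
$(m_1,m_2,m_3)$ belongs to a density in $\PH_n$ if and only if the following
conditions hold.
\begin{enumerate}
\item $x\ge\frac{n+1}{n}$.
\item $y\ge\ell_n(x)$ if $x<\frac{n+4}{n+1}$, and $y>\frac{n+1}{n}x^2$ if
$x\ge\frac{n+4}{n+1}$.
\item $y\le6(x-1)+\frac{n-2}{n-1}(2-x)^2$ if $x\le\frac{n}{n-1}$.
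\end{enumerate}
In that case the triple is fitted by a law of one of the following types:
\begin{itemize}
\item[\rm(I)] $aE+B_p\,bG_{n-1}$;
\item[\rm(II)] $bG_{n-1}+B_p\,aE$;
\item[\rm(III)] the law with transform
$(1-q)\big/\big((1+rbs)(1+bs)^{n-1}-q\big)$, that is, $n$ phases in series with one
feedback arc of probability $q$.
\end{itemize}
\end{thm}

\begin{rem}
The curve $\ell_n$, in another form, and the acyclic families (I) and (II) are due
to \cite{BHT}. What is new is the necessity of condition 2 for all transition
graphs, condition 3, and the completion of the region by (III).
\end{rem}

\begin{pf}
Scale so that $m_1=1$. For $0\le a<1$, put
\begin{align*}
Y(a)&=3ax+\kappa\,\frac{(x-2a)^2}{1-a}\\
&=3x-4\kappa(2-x)+(4\kappa-3x)(1-a)+\frac{\kappa(2-x)^2}{1-a}.
\end{align*}
This function is convex, and strictly so unless $x=2$. Moreover $Y(0)=\kappa x^2$
and $Y'(0)=\kappa x(x-x_*)$. So if $x\ge x_*$, then $Y$ is strictly increasing. If
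$\kappa\le x<x_*$, put $w=\sqrt{4-3x/\kappa}$, so that $\frac{n-2}{n+1}<w\le1$.
Then $Y$ has minimum $\ell_n(x)$, attained at $a_*=1-(2-x)/w\in(0,1)$.

\emph{Necessity.} Condition 1 is \eqref{e:known}, and condition 3 is
Theorem~\ref{t:up}. The function in \eqref{e:peel} has moments
\begin{equation}\label{e:shift}
1-az,\qquad 1-a,\qquad x-2a,\qquad y-3ax .
\end{equation}
In particular $a\le1$. If $a=1$, membership in $\J_{n-1}$ gives $x=2$ and
$y\ge6>\kappa x^2$. If $a<1$, it gives $y\ge Y(a)$. This proves condition 2, except
when $x\ge x_*$, $a=0$ and $y=\kappa x^2$. In that case \eqref{e:strict} would give
$x=\chi<x_*$, a contradiction.

\emph{Sufficiency, type} (I). Let $K$ be the set of $a\in(0,1)$ with
$(n-1)(x-2a)\ge n(1-a)^2$. It is an interval, and it contains $1/n$ by condition 1.
For $a\in K$ put
\begin{equation}\label{e:I}
b=\frac{x-2a}{n(1-a)},\qquad p=\frac{n(1-a)^2}{(n-1)(x-2a)}\in(0,1].
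\end{equation}
Then (I) has moments $1,x,Y(a)$.

If $x\ge x_*$, then $x>\chi$, so $K$ has left endpoint $0$, where $Y$ tends to
$\kappa x^2$. If $x<x_*$, then $a_*\in K$. Indeed $x-2a_*=(1-a_*)(2-w)>0$, and at
$a=a_*$ formula \eqref{e:I} gives
\[
1-p=\frac{2(1-w)\big((2n-1)w-(n-2)\big)}{3(n-1)\,w\,(2-w)}\ge0 .
\]
So $Y(K)$ is an interval whose lower end is the one in condition 2.

If $x>2$, then $K=(0,1)$ and $Y(1-)=\infty$, and we are done. If $x\le2$, put
\[
\varepsilon=nx-n-1,\qquad a_+=\frac{1+\sqrt{(n-1)\varepsilon}}{n},\qquad
b_-=\frac{1-a_+}{n-1}.
\]
The right endpoint of $K$ is $a_+$, and there (I) becomes $a_+E+b_-G_{n-1}$. (For
$x=2$ this is the limiting law $E$.) Its third moment is
\[
u_n^{\ac}(x)=\frac1{n^2}\Big((n+2)(n+1+3\varepsilon)
+\frac{2(n-2)\,\varepsilon^{3/2}}{\sqrt{n-1}}\Big).
\]
It remains to fit the allowed values $y\ge u_n^{\ac}(x)$.

\emph{Type} (II), \emph{for $\chi<x\le2$.} For $b_-\le b<1/(n-1)$, put
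$\mu=1-(n-1)b$ and $v=x-1-(n-1)b^2$. The function $v-\mu^2$ is concave in $b$. It
vanishes at $b_-$ and equals $x-\chi>0$ at $1/(n-1)$. So $v\ge\mu^2$, and we may
take
\[
a=\frac{v+\mu^2}{2\mu},\qquad p=\frac{2\mu^2}{v+\mu^2}.
\]
Then (II) has first two moments $1,x$. Its third moment is continuous in $b$ and
equals $u_n^{\ac}(x)$ at $b_-$. It is at least $6pa^3=3(v+\mu^2)^2/(2\mu)$, which
tends to infinity as $b\uparrow1/(n-1)$.

\emph{Type} (III), \emph{for $\kappa\le x\le\chi$.} For $1\le r\le a_+/b_-$, put
$e_j=\binom{n-1}{j}+r\binom{n-1}{j-1}$ and
\[
b=\beta_2\,\frac{e_1}{e_2},\qquad 1-q=\beta_2\,\frac{e_1^2}{e_2},\qquad
\text{where }\beta_2=1-\frac x2>0 .
\]
The logarithmic derivative of $e_1^2/e_2$ in $r$ is
$\frac2{r+n-1}-\frac2{2r+n-2}\ge0$. At $r=a_+/b_-$ we recover the law
$a_+E+b_-G_{n-1}$, with $q=0$. Hence $0\le q<1$ on the whole range. The law (III)
has the expansion \eqref{e:beta}, with
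\begin{equation}\label{e:III}
\beta_3=\beta_2^2\,\frac{e_1e_3}{e_2^2}.
\end{equation}
Its third moment is $u_n(x)$ at $r=1$ and $u_n^{\ac}(x)$ at $r=a_+/b_-$. By
continuity it takes all values in between.
\end{pf}

The fits (I) and (III) require only a quadratic equation, namely $Y(a)=y$ or
\eqref{e:III}. The fit (II) requires one scalar equation in $b$.

\head{Comparison with the acyclic order.} We use the upper bound of
\cite[Thm.~3.1]{BHT}: an acyclic law of order $n$ with $x\le n/(n-1)$ has
$y\le u_n^{\ac}(x)$.

\begin{cor}\label{c:ac}
Suppose that the minimal phase-type order for a triple of moments is $N\ge3$. The
minimal acyclic order is $N+1$ if, for some $n\ge3$,
\begin{equation}\label{e:gap}
\frac{n+1}{n}<x\le\frac{n}{n-1},\qquad u_n^{\ac}(x)<y\le u_n(x),
\end{equation}
and then $N=n$. Otherwise the minimal acyclic order is $N$. For every $n\ge3$ and
every $x$ in \eqref{e:gap}, the range of $y$ is nonempty.
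\end{cor}

\begin{pf}
If \eqref{e:gap} fails for $n=N$, the proof of Theorem~\ref{t:main} gives an
acyclic fit of order $N$.

Suppose that \eqref{e:gap} holds. Type (III) gives a fit of order $n$, and by
\cite{BHT} there is no acyclic one. By \eqref{e:known}, a fit of order $n-1$ would
be Erlang, hence acyclic. So $N=n$. At order $n+1$, type (III) is used only for
$x\le(n+1)/n$. So Theorem~\ref{t:main} gives an acyclic fit of that order.

Finally, for $x>\kappa$ the law $a_+E+b_-G_{n-1}$ has $a_+\ne b_-$. The classical
Newton inequality is then strict, which means that $u_n^{\ac}(x)<u_n(x)$.
\end{pf}

\begin{rem}
Every law in $\PH_8$ has strictly positive skewness. Indeed, for $n=8$,
\[
Y(a)-3x+2=2a^3+\frac{9}{8(1-a)}\Big(x-2a-\frac43(1-a)^2\Big)^2,
\]
so condition 2 gives $y>3x-2$. Nine phases allow negative skewness: take $x=4/3$
and $160/81<y<2$.
\end{rem}

\section{Admissible two-point approximations}\label{s:two}

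Theorem~\ref{t:peel} also carries information on $z=m_1f(0)$.

\begin{thm}\label{t:two}
{\bf The two-point region.} Let $n\ge3$, $m_1>0$ and $z\ge0$. There is a density
$f\in\PH_n$ with moments $m_1,m_2$ and $f(0)=z/m_1$ if and only if either
$x>n/(n-1)$, or
\begin{equation}\label{e:two}
z<\frac2n\quad\text{and}\quad x\ge\frac{4(\omega+1/n)}{(1+\omega)^2},\qquad
\text{where }\ \omega=\sqrt{1-\frac{2(n-1)}{n}\,z}.
\end{equation}
\end{thm}

\begin{pf}
Scale so that $m_1=1$. For $0\le a<1$ with $az<1$, put
\[
X(a)=2a+\chi\,\frac{(1-a)^2}{1-az}.
\]
This function is convex, and strictly so unless $z=1$. Moreover $X(0)=\chi$ and
$X'(0)=\chi(z-2/n)$. So if $z\ge2/n$, then $X(a)>\chi$ for $a>0$.

If $z<2/n$, then $\frac{n-2}{n}<\omega\le1$. With $\eta=(1-a)/(1-az)$ we have
$X'=2-2\chi\eta+\chi z\eta^2$. This vanishes at $\eta=2/(\chi(1+\omega))$, that is,
at
\begin{equation}\label{e:a0}
a_0=\frac{n\omega-(n-2)}{n\omega(1+\omega)}\in(0,1).
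\end{equation}
The minimum of $X$ is therefore $X(a_0)=4(\omega+1/n)/(1+\omega)^2$.

\emph{Necessity.} Let $f\in\PH_n$ have $x\le\chi$, and take $a$ from
Theorem~\ref{t:peel}. By \eqref{e:shift}, $a\le x/2<1$ and
$(1-az)(x-2a)\ge\chi(1-a)^2>0$. So $az<1$ and $x\ge X(a)$. If $z<2/n$, this gives
\eqref{e:two}. If $z\ge2/n$, it forces $a=0$ and $x=\chi$. Then \eqref{e:strict}
gives $z=0$, a contradiction.

\emph{Sufficiency.} Choose $a\in(0,1)$ with $az<1$ and $x\ge X(a)$. Any small $a$
will do if $x>\chi$, and $a=a_0$ will do under \eqref{e:two}. Put $p=1-az$. The
moments
\[
m_1'=(1-a)/p,\qquad m_2'=(x-2a)/p
\]
satisfy $m_2'\ge\frac n{n-1}m_1'^2$. They are fitted by a variable $T'$ of type (I)
and order $n-1$: rescale \eqref{e:I}, which is valid for every order at least two.
Then $aE+B_pT'$ has order $n$, moments $1,x$, and density $(1-p)/a=z$ at zero.
\end{pf}

\head{Ruin probabilities.} Consider the Cram\'er-Lundberg model without
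perturbation, with load $\rho\in(0,1)$ and positive claims with moments $M_j$. The
maximal aggregate loss has transform $(1-\rho)/(1-\rho f_e^*(s))$, where $f_e$ is
the equilibrium density of the claims. This density has moments
$M_{j+1}/((j+1)M_1)$, and $f_e(0)=1/M_1$. For it,
\begin{equation}\label{e:eq}
x=\frac43\,\frac{M_1M_3}{M_2^2},\qquad
\frac{y}{x^2}=\frac98\,\frac{M_2M_4}{M_3^2},\qquad
z=\frac{M_2}{2M_1^2}.
\end{equation}

A Ramsay-type approximation \cite{R,AHP} replaces $f_e$ by a simpler density. If
that density is $g(t)=\alpha e^{tA}\mathbf t\in\PH_n$, the ruin probability is
replaced by
\[
\widetilde\Psi(u)=\rho\,\alpha\,e^{(A+\rho\,\mathbf t\alpha)u}\,\mathbf 1 .
\]
This function has order $n$ and is admissible: it is nonnegative and nonincreasing.
If $g$ fits the first $j$ moments of $f_e$, then $\widetilde\Psi$ fits the first
$j$ moments of the aggregate loss. Also $\widetilde\Psi(0)=\rho$ and
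$\widetilde\Psi'(0)=-\rho(1-\rho)g(0)$. The value at zero is thus exact, and so is
the derivative when $g(0)=f_e(0)$.

\begin{cor}\label{c:ruin}
Among phase-type replacements of $f_e$, a fit of order $n\ge3$ exists precisely
when \eqref{e:eq} satisfies the conditions of Theorem~\ref{t:main} (three moments)
or of Theorem~\ref{t:two} (two moments and $f_e(0)$). In particular:
\begin{enumerate}
\item If $M_3<\infty$, the two-point data can be fitted with four phases unless the
claims are deterministic. In that case the minimal order is five.
\item If $M_4<\infty$, three moments can be fitted with eight phases unless the
claims are deterministic. In that case the minimal order is nine.
\end{enumerate}
\end{cor}

\begin{pf}
For claims which are not deterministic, Cauchy-Schwarz gives $x>4/3$ and, when
$M_4<\infty$, $y>\frac98x^2$. Apply Theorem~\ref{t:two} with $n=4$ and
Theorem~\ref{t:main} with $n=8$. Deterministic claims have $(x,y,z)=(4/3,2,1/2)$.
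These data violate the conditions for $n=4$ and $n=8$ respectively, and satisfy
them for $n=5$ and $n=9$.
\end{pf}

The existence statements in part 2 also follow from \cite{BHT}. For deterministic
claims $f_e$ is uniform. So the nine phases reported in \cite{AHP} for the uniform
law cannot be reduced by any use of cycles.

\section{Numerical illustrations}\label{s:num}

\subsection{The gain from feedback}

At $x=n/(n-1)$, the largest skewness $(y-3x+2)/(x-1)^{3/2}$ at order $n$ is
\[
\frac{2+4/n-8/n^2}{\sqrt{n-1}}\ \text{ for acyclic laws},\qquad
\frac{3-1/(n-1)}{\sqrt{n-1}}\ \text{ for all laws}.
\]
The gain is about $2\%$ at order three, and it tends to $50\%$ as $n\to\infty$.

\begin{center}
\begin{tabular}{lllll}
\hline
order $n$ & 3 & 5 & 10 & 26\\
\hline
largest skewness, acyclic & 1.728 & 1.240 & 0.773 & 0.428\\
largest skewness, general & 1.768 & 1.375 & 0.963 & 0.592\\
\hline
\end{tabular}
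\end{center}

\subsection{Gamma claims}

For Gamma claims of shape $\gamma$, \eqref{e:eq} gives
$x=\frac{4(\gamma+2)}{3(\gamma+1)}$ and $z=\frac{\gamma+1}{2\gamma}$. Take $n=3$ in
Theorem~\ref{t:two}. If $\gamma<7$, then $x>3/2$. If $\gamma\ge7$, then $z<2/3$,
and the inequality for $x$ in \eqref{e:two} reduces to
$(1-2\omega)(1+3\omega^2)\ge0$. So three phases fit the two-point data if and only
if $\gamma\le8$.

For $\gamma=8$ and unit scale, \eqref{e:a0} leads to
\[
g^*(s)=\frac1{1+s}\Big(\frac18+\frac78\,\frac1{(1+2s)^2}\Big).
\]
Like $f_e$, this density has value $1/8$ at zero and moments $9/2$ and $30$.

\end{document}
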